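# An Averaging Proof for Bottleneck Partitioning of Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parallel computation is often distributed by cutting its graph into pieces so that the heaviest piece, counting both nodes and cut edges, is as light as possible. Mao and Nicol showed that their greedy heuristic PAIRING does this optimally for a hypercube with the usual binary labels, unit edge weights and a large uniform node weight, when the number of processors is a power of two. In this paper, we give a simpler, self-contained proof. It averages numbers once across every edge and follows a single product, and the only algebraic inequality it needs is $(a+b)^2\ge 4ab$.

**Keywords:** algorithms, load partitioning, hypercubes, edge isoperimetry.

## 1 Introduction

Dividing a computation among processors reduces the work of each one but creates communication between them. Finding the best division is NP-hard in general, so it is useful to know when a simple rule finds it, and why.

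We model the computation by an undirected graph with weights on its nodes and edges. An edge is *internal* to a node set $S$ if both of its ends lie in $S$, and *external* if exactly one does. The *load* of $S$ is the total weight of its nodes and external edges. The *bottleneck cost* of a partition is the largest load of its subsets. Mao and Nicol [13] proposed the heuristic PAIRING for minimizing this cost. Their main optimality theorem [13, Theorem 3] says that it is exact for hypercubes, in the setting recalled in Section 2. Related results for $k$-ary $n$-cubes appear in [15].

The difficulty of the theorem lies in showing that no set has fewer external edges than a subcube of the same size. This fact goes back to [3], [9], [10] and [12], and it has two standard short proofs.

- The first is by induction, which is the method indicated in [13]; see [6] or [2, Lemma 4.10]. One splits the set along a coordinate, applies the hypothesis to both parts, and bounds the edges between them. One must then prove that $a\log_2a+b\log_2b+2\min\{a,b\}\le(a+b)\log_2(a+b)$.
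- The second expresses edge counts as conditional entropies and applies Han's inequality; see [4, Section 4.4] and [8].

There is also an easy argument by minimum degree, but it loses a factor of two in the number of internal edges [11, Section 8.1], so it cannot give optimality.

In this paper, we count the external edges directly. We put the number 1 on each node of the set and spread these numbers over the hypercube by averaging across edges. An internal edge cannot lower the product of the numbers on the set, and an external edge can at worst halve it. Comparing the first and last values of the product gives the exact bound. The argument needs no recursion on the set, no logarithmic inequality and no entropy.

The averaging schedule is the dimension exchange method of load balancing, analyzed by Cybenko [7]. Counting two-term operations by a potential that each one changes only boundedly is the idea of Morgenstern's determinant bound for the Fourier transform [14] and of Ailon's entropy version [1]. The closest work we know is that of Carnevale, Casteigts and Schindl [5, Lemma 3.13 and Section 3.5]. They bound by $\frac12n\log_2n$ the number of edges of an $n$-node two-path-free temporal graph (a schedule of calls in which nobody hears an item twice), and note that the hypercube, ordered by dimension, attains the bound. Applied to subgraphs, their bound is another route to the fact above. Our argument uses no paths, but we have not compared it with their proof, and we claim no priority for the use of a product as a potential. What we offer is the averaging proof of Lemma 2, which we have not seen elsewhere. The inequality itself is classical.

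Section 2 states the problem, and Section 3 determines the output of PAIRING. Section 4 proves the hypercube theorem. Section 5, which is not needed for that theorem, reproves the bounds of [13] for hierarchically defined graphs with their natural labels. Section 6 concludes the paper.

## 2 Problem formulation

We write $E(S)$ for the set of external edges of $S$, and consider the following problem.

UNIFORM GRAPH PARTITION

INSTANCE: A graph $G=(V,E)$ with $n=2^k$ nodes of weight $w$ and edges of weight 1, and a number $p=2^l$, where $0\le l\le k$.

QUESTION: Which partition of $V$ into $V_1,\ldots,V_p$ minimizes
$$\max_{1\le i\le p}\{\,|V_i|\,w+|E(V_i)|\,\}\ ?$$

We denote the minimum by $cost(OPT)$ and put $s=n/p$. As in [13], we assume $w\ge|E|$ unless stated otherwise.

The nodes are labeled $0,\ldots,n-1$. A *$t$-block* is a set of labels of the form $\{j2^t,\ldots,(j+1)2^t-1\}$. Each $(t+1)$-block consists of two $t$-blocks, its *halves*.

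In the *hypercube with binary labels*, two nodes are adjacent when their labels differ in exactly one bit. If that bit has value $2^t$, the edge has *dimension* $t$. Thus the edges of dimension $t$ form a perfect matching between the two halves of each $(t+1)$-block.

## 3 The Heuristic

PAIRING [13] performs the following pass $k-l$ times. The $p$ nodes that remain represent the subsets of its partition, whose cost we denote by $cost(PAIRING)$.

```
for j = 0, 1, ... until all nodes are paired do
   let v be the lowest-labeled unpaired node;
   among its edges to unpaired nodes, take a heaviest,
      breaking ties by the lowest label;
   call the two ends of this edge pair j;
contract each pair j to one node labeled j;
replace parallel edges by one edge of their total weight.
```

**Lemma 1.** *Suppose that all edges have the same weight and that nodes $2j$ and $2j+1$ are adjacent for every $j$. Then a pass contracts $2j$ and $2j+1$ to node $j$, for every $j$.*

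**Proof** Once the nodes below $2j$ are paired with one another, $2j$ is the lowest unpaired node and $2j+1$ is its lowest unpaired neighbor. □

On a hypercube with binary labels, a pass therefore deletes the last bit of every label. The result is again a hypercube with binary labels and equal edge weights, so Lemma 1 applies to every pass. Hence PAIRING outputs the $(k-l)$-blocks. Each has $s$ nodes, and each of these nodes meets $l$ external edges. This gives
$$cost(PAIRING)=sw+sl\qquad\text{and}\qquad sl\le|E|. \tag{1}$$

The choice of labels is implicit in [13], but it cannot be arbitrary. Give the nodes $100,110,010,011,001,101,000,111$ of the 3-cube the labels $0,\ldots,7$ in this order. The first pass pairs the first six nodes and strands $000$ and $111$, which are not adjacent. If these two are paired anyway, the cost for $p=4$ is $2w+6$, whereas (1) shows that $2w+4$ is possible.

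## 4 Why is PAIRING Optimal for Hypercubes?

In this section, we first bound the number of external edges of an arbitrary set, and then apply the bound to a largest subset of a partition.

**Lemma 2.** *Let $S$ be a set of $m\ge1$ nodes in a hypercube of $n=2^k$ nodes. Then*
$$2^{|E(S)|}\ge(n/m)^m.$$

**Proof** Write 1 on every node of $S$ and 0 on every other node. Visit each edge once, in order of increasing dimension, and replace the numbers $a,b\ge0$ at its two ends by their mean $(a+b)/2$. Dimension 0 evens out each 1-block, dimension 1 then evens out each 2-block, and so on. The total never changes, so in the end every node holds $m/n$.

Now follow the product of the numbers on $S$.

- An internal edge replaces a factor $ab$ by $\left(\frac{a+b}{2}\right)^2\ge ab$.
- An external edge replaces a factor $a$ by $\frac{a+b}{2}\ge\frac a2$.
- Any other edge leaves the product unchanged.

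The product starts at 1 and ends at $(m/n)^m$. Hence $(m/n)^m\ge2^{-|E(S)|}$. □

**Theorem 1** ([13, Theorem 3]). *PAIRING is optimal for the hypercube of $2^k$ nodes with binary labels, unit edge weights and node weight $w\ge|E|$, for every $p=2^l$ with $0\le l\le k$.*

**Proof** Let $S$ be a largest subset of any partition into $p$ subsets, so that $|S|\ge s$. If $|S|>s$, then its load is at least $sw+w\ge sw+|E|\ge sw+sl$. If $|S|=s$, then Lemma 2 gives $2^{|E(S)|}\ge p^s=2^{sl}$, and its load is again at least $sw+sl$. By (1), PAIRING attains this cost. □

This completes the proof of the main theorem. The lower bound does not depend on the labels, so it also covers every other labeling for which PAIRING ends with subcubes.

Lemma 2 is as strong as [13, Lemma 1]. If $S$ has $I(S)$ internal edges, then $2I(S)+|E(S)|=km$, so the lemma is equivalent to $I(S)\le\frac m2\log_2m$. With one use of concavity, it also removes the need for a large node weight.

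**Theorem 2.** *Theorem 1 remains true when $w\ge|E|$ is replaced by $w\ge1$.*

**Proof** A largest subset has $m$ nodes for some $m\in[s,n]$. By Lemma 2, its load is at least $f(m)=m\,(w+\log_2(n/m))$. Since $f$ is concave, $f(m)\ge\min\{f(s),f(n)\}$. Here $f(s)=sw+sl$, and
$$f(n)=2^lsw\ge(1+l)sw\ge sw+sl.$$
The claim follows from (1), which holds for every $w$. □

## 5 Hierarchically Defined Graphs (HDG)

For completeness, we also prove the worst-case bounds of [13, Theorem 8]. The two cost estimates below are those of [13]. We only remove the degree sums from their derivation.

The class $HDG(0)$ consists of the one-node graph. A graph in $HDG(k)$ is obtained by joining two disjoint graphs of $HDG(k-1)$ with a single edge, so it is a tree with $2^k-1$ edges. Its *natural labels* are obtained by keeping those of the first graph and adding $2^{k-1}$ to those of the second. With these labels, exactly one edge joins the two halves of each block of more than one node, and there are no other edges.

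**Theorem 3.** *Let $G\in HDG(k)$ have its natural labels, unit edge weights and node weight $w\ge|E|$. Let $p=2^l$ with $2\le l\le k-1$. Then*
$$cost(PAIRING)-cost(OPT)\le l-2$$
*and*
$$\frac{cost(PAIRING)}{cost(OPT)}\le\frac{33}{32}.$$

**Proof** By Lemma 1, a pass contracts the 1-blocks, leaving a graph of $HDG(k-1)$ with natural labels and unit edge weights. Hence PAIRING outputs the $(k-l)$-blocks. An external edge of such a block joins the halves of one of the $l$ larger blocks containing it. Therefore $cost(PAIRING)\le sw+l$.

Now take any partition. If some subset has more than $s$ nodes, its load is at least $sw+w\ge sw+2$. Otherwise all subsets have $s$ nodes. Since $G$ is connected, at least $p-1$ edges run between subsets, and each is external to two of them. As $2(p-1)>p$, some subset has at least two external edges. Thus $cost(OPT)\ge sw+2$, which proves the first inequality.

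Finally, $s\ge2$ and $w\ge2^{l+1}-1$ give $sw+2\ge2^{l+2}$. The ratio is therefore at most $1+(l-2)/2^{l+2}$. This is at most $33/32$, because $l-2\le2^{l-3}$ for every integer $l\ge2$. □

## 6 Conclusion

We have proved that PAIRING optimally divides a hypercube with binary labels, unit edge weights and uniform node weight $w\ge1$ among a power-of-two number of processors. The lower bound comes from one sweep of averaging, in which each external edge costs at most a factor of two and internal edges cost nothing. We have not treated the results of [13] on NP-completeness, meshes and toroidal meshes, or its optimality criterion for HDG. It would be interesting to know whether other averaging schedules give exact bounds for meshes and toroidal meshes.

## References

[1] N. Ailon, "A Lower Bound for Fourier Transform Computation in a Linear Model Over 2x2 Unitary Gates Using Matrix Entropy", arXiv:1305.4745, 2013.

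[2] M. Anthony, "Chamber Geometry and Specification Numbers of Boolean Threshold Functions", arXiv:2606.29477, 2026.

[3] A. J. Bernstein, "Maximally Connected Arrays on the n-cube", SIAM Journal on Applied Mathematics, Vol. 15, 1967, pp. 1485–1489.

[4] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, Oxford, 2013.

[5] D. Carnevale, A. Casteigts and D. Schindl, "Structural Lemmas on Temporal Connectivity", arXiv:2606.15606, 2026.

[6] F. R. K. Chung, Z. Füredi, R. L. Graham and P. Seymour, "On Induced Subgraphs of the Cube", Journal of Combinatorial Theory, Series A, Vol. 49, 1988, pp. 180–187.

[7] G. Cybenko, "Dynamic Load Balancing for Distributed Memory Multiprocessors", Journal of Parallel and Distributed Computing, Vol. 7, 1989, pp. 279–301.

[8] S. Diskin and W. Samotij, "Isoperimetry in Product Graphs", arXiv:2407.02058, 2024.

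[9] L. H. Harper, "Optimal Assignments of Numbers to Vertices", SIAM Journal on Applied Mathematics, Vol. 12, 1964, pp. 131–135.

[10] S. Hart, "A Note on the Edges of the n-cube", Discrete Mathematics, Vol. 14, 1976, pp. 157–163.

[11] M. Krivelevich, "Percolation on Finite Graphs", arXiv:2609.28552, 2026.

[12] J. H. Lindsey, "Assignment of Numbers to Vertices", American Mathematical Monthly, Vol. 71, 1964, pp. 508–516.

[13] W. Mao and D. M. Nicol, "A Heuristic for Partitioning Parallel Computation", Department of Computer Science, The College of William and Mary.

[14] J. Morgenstern, "Note on a Lower Bound of the Linear Complexity of the Fast Fourier Transform", Journal of the ACM, Vol. 20, 1973, pp. 305–306.

[15] D. M. Nicol and W. Mao, "On Bottleneck Partitioning of k-ary n-cubes", Parallel Processing Letters, Vol. 6, 1996.
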